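# Ring Loading Is Approximable within Half the Largest Demand, and No Better

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact and the additive complexity of the ring loading problem. Let $D$ be the largest demand. We show that the problem is strongly NP-hard, but solvable in polynomial time for integer demands whenever $D$ is fixed. This decides among three alternatives left open by Schrijver, Seymour and Winkler in 1998. We then give, for every fixed $\epsilon>0$, a randomized polynomial-time algorithm that finds a routing of load at most $\mathrm{OPT}+(1/2+\epsilon)D$. The best previous additive guarantee was $5D/4$. The constant $1/2$ is tight, since achieving $\mathrm{OPT}+(1/2-\epsilon)D$ is NP-hard. Both algorithms read the edge loads as anytime constraints along a sweep of the ring and augment the sweep with its cumulative cost.

## 1 INTRODUCTION

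Suppose $n$ pairs of nodes on a cycle wish to communicate. Pair $i$ has a demand $d_i>0$, which must be sent entirely clockwise or entirely counterclockwise. The *load* of an edge is the total demand sent through it. The *ring loading problem* asks for a routing whose maximum load attains the least possible value, $\mathrm{OPT}$. For example, all links of a SONET ring have the same capacity, so the most loaded link determines the cost of the ring (Cosares and Saniee, 1994).

Two basic questions concern the role of $D:=\max_i d_i$. The first is due to Schrijver et al. (1998). The known hardness proof reduces from Partition, so they left three possibilities open for integer demands. The problem could be solvable in time polynomial in $n$ and $D$, it could be polynomial only for fixed $D$, or it could be NP-hard for some fixed $D$. We know of no earlier resolution.

The second question is how close to $\mathrm{OPT}$ an efficient algorithm can come, in units of $D$. Successive works have lowered the additive error from $3D/2$ to $5D/4$. All of them compare against the fractional optimum, and no such comparison can give an error below $11D/10$ (Skutella, 2016).

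Our starting point is the work of McMahan and Zhu (2024) on *anytime constraints*, which bound every prefix sum of a cost sequence. They enforce such constraints by adding the cumulative cost to the state, and keep the state space small by projecting costs onto a grid. Ring loads are also prefix sums. However, they are prefix sums in two different orders, so a sweep of the ring meets each demand twice and must remember its decision in between.

**Our Contributions.** We show that an optimal integer routing can be swept while remembering only the cumulative cost and $O(D)$ decisions. This gives a polynomial-time algorithm for fixed $D$ (Theorem 2). We also show that tiny differences between demands can accumulate to a gap of almost $D/2$, even when all numbers are polynomially bounded (Theorem 1). Thus the second of the three possibilities holds, unless $\mathrm P=\mathrm{NP}$.

For general demands, we match this hardness with an additive error of $(1/2+\epsilon)D$ (Theorem 3). The sweep skips over stretches that need too much memory. We prove that each such stretch can either be solved with no error in the cumulative cost, or can be used to correct that cost in steps of at most about $D/2$.

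### 1.1 Related Work

**Ring Loading.** Let $L^*$ be the optimum when demands may be split. Schrijver et al. (1998) achieve load $L^*+3D/2$. The constant was reduced to $19/14$ by Skutella (2016), to $13/10$ by Däubel (2022), and to $5/4$ in a recent preprint (arXiv:2612.08877). Khanna (1997) gives a multiplicative approximation scheme, whose error $\epsilon\cdot\mathrm{OPT}$ can far exceed $D$. Unit demands can be routed optimally in polynomial time (Frank, 1985). Buchem et al. (2021) obtain additive approximation schemes for machine load balancing. Theorem 1 rules out such a scheme for rings.

**Borrowed Techniques.** Lemma 3 and the projection in Section 4 follow McMahan and Zhu (2024). Lemma 2 is a standard pigeonhole argument, as used by Eisenbrand and Weismantel (2018). Lemma 5(b) is the uncrossing and greedy rounding of Schrijver et al. (1998). Our hardness gadget resembles one of Lenstra et al. (1990), and simulating edge capacities by extra demands is a known device (see Swamy et al., 2025).

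## 2 RING LOADING

**Split Routings.** We use two known facts.

- **(R1)** $2L^*$ is the largest total demand separated by deleting two edges (Okamura and Seymour, 1981).
- **(R2)** Any split routing can be made unsplit in polynomial time, raising each load by at most $3/2$ times the largest demand (Schrijver et al., 1998).

Fix two edges attaining the maximum in (R1). Their loads sum to $2L^*$ plus twice the demand routed through both. By (R2),

$$\text{an optimal routing sends at most } 3D/2 \text{ through both edges.}\tag{1}$$

**Ladders.** The two edges split the nodes into two arcs. Suppose we have fixed the routes of all demands with both ends on one arc. We call the remaining problem a *ladder*. Its demands form a set $I$ of $r$ *items*, and $d(X)$ denotes the total *weight* (demand) of a set $X$.

Rank the endpoints on each arc clockwise, breaking ties arbitrarily. Item $i$ receives ranks $\alpha_i,\beta_i\in\{1,\dots,r\}$. A routing is a *selection* $S\subseteq I$, the set of items sent clockwise from the first arc to the second. We identify the positions between endpoints with the sets

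$$A_p:=\{i:\alpha_i\le p\},\qquad B_q:=\{i:\beta_i>q\},\qquad 0\le p,q\le r,$$

and call them *edges*. An item loads edge $F$ exactly when it lies in both $S$ and $F$ or in neither. Hence the load is

$$\ell_S(F)=b(F)+2d(S\cap F)-d(S).\tag{2}$$

Here $b(F)$ is $d(I\setminus F)$ plus the largest fixed load on a ring edge at that position. If the position holds no ring edge, we put $b(F):=-d(I)$, which makes it irrelevant. Formula (2) extends linearly to fractional selections. Once $d(S)$ is fixed, a bound on all loads is an anytime constraint in each of two orders.

**Intractability.** We encode a matching problem in a block of items whose weights are close to $D/2$ and $D$. In a negative instance, every admissible selection from the block is slightly too light. Repeating the block makes this deficit accumulate, and the only available correction has size close to $D/2$.

**Theorem 1 (Hardness).** *For every fixed $\epsilon\in(0,1/2)$, it is NP-hard to find a routing of load at most $\mathrm{OPT}+(1/2-\epsilon)D$. This holds even for polynomially bounded integer demands with distinct endpoints.*

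## 3 EXACT REDUCTION

**Cuts and Detours.** A *cut* is a pair $(p,q)$. At this cut, an item is *passed* if it lies in $A_p\setminus B_q$, *unreached* if it lies in $B_q\setminus A_p$, and *open* otherwise.

An open item loads both $A_p$ and $B_q$ or neither. If it loads both, we call it a *detour*. The *positive* detours are the items of $S\cap A_p\cap B_q$. The *negative* detours are the items outside $S\cup A_p\cup B_q$. Their total weights are $X^+$ and $X^-$.

A *sweep* goes from $(0,0)$ to $(r,r)$, increasing one coordinate by one at each time step. Each item is open during one interval of times, and is a detour either throughout that interval or never. A selection is *reduced* if no cut has nonempty sets of positive and of negative detours with equal weight.

**Lemma 1 (Sweeps).** *(a) Some optimal selection is reduced. (b) Every selection has a sweep along which $|X^+-X^-|\le D$. It also has a sweep along which the numbers of positive and negative detours differ by at most one.*

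**Lemma 2 (Cancellation).** *Any two lists of $W$ numbers in $[0,D]$ have sublists, not both empty, whose sums differ by less than $D/W$.*

**Augmented States.** The detours at a cut determine the selection on all open items. The passed items matter only through their selected weight, which is our cumulative cost. We therefore use states

$$(p,q,E,C,T),$$

where $E$ is the detour set, $C$ is the cumulative cost, and $T$ is a guess of $d(S)$.

We also allow long transitions. Two distinct cuts $(p,q)\le(p',q')$ are the *corners* of a *box*. Its edges are $A_p,\dots,A_{p'}$ and $B_q,\dots,B_{q'}$. Its *internal* items are those with $p<\alpha_i\le p'$ and $q<\beta_i\le q'$.

Suppose we are given a family $\mathcal E$ of item sets and, for each box, a list of subsets of its internal items that includes $\emptyset$. We call $S$ *covered* if there is an increasing sequence of cuts from $(0,0)$ to $(r,r)$ with two properties. All its detour sets lie in $\mathcal E$, and $S$ restricts to a listed set in each box between consecutive cuts.

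**Lemma 3 (Augmentation).** *If all weights are multiples of $\lambda$, a best covered selection can be found in time polynomial in $r$, $d(I)/\lambda$, $|\mathcal E|$ and the list lengths.*

For integer demands, Lemmas 1 and 2 show that small detour sets suffice.

**Theorem 2 (Optimality).** *An instance of size $N$ with integer demands can be solved in time $N^{O(D)}$.*

## 4 APPROXIMATION ALGORITHM

Scale so that $D=1$. Assume that $n\ge2$ and that $1/\epsilon\ge100$ is an even integer. A *constant* may depend on $\epsilon$, but $O(\cdot)$ hides only absolute factors. Put

$$\lambda:=\epsilon/n,\qquad \gamma:=\epsilon/100.$$

**Projection.** Round each demand down to a multiple of $\lambda$. Call it *large* if it is then at least $\epsilon$, and otherwise break it into *grains* of weight $\lambda$. The optimum does not increase. By (R2), any routing of the projected instance yields an original routing whose loads are higher by at most $\epsilon+3\epsilon/2$.

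View item $i$ as the point $(\alpha_i,\beta_i)$. A set is *$k$-simple* if it is a union of at most $k$ pieces, each a single item or the set of all grains in an axis-parallel rectangle. For constant $k$, there are polynomially many such sets. We let $\mathcal E$ consist of the $k$-simple sets for a sufficiently large constant $k$.

**Lemma 4 (Normal Form).** *In polynomial time, we can list ladders of the projected instance so that one has a selection $S^\circ$ of maximum load $L\le\mathrm{OPT}+4\epsilon$ with the following properties.*

*(a) If the selected grains in a rectangle weigh at most $w$, they form an $O(1+w/\epsilon)$-simple set. The same holds for unselected grains.*

*(b) At a cut with $X^+,X^-\ge2$, grains contribute less than $2$ to each.*

**Systems.** A *system* consists of an item set $J$, a total $t$, and bounds $U(F)$ on some prefixes $F$ of two orders: increasing $\alpha$ and decreasing $\beta$. For a vector $x$, write $x(F):=\sum_{i\in F}x_i$ and $dx(F):=\sum_{i\in F}d_ix_i$.

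A *solution* is an $x\in[0,1]^J$ with $dx(J)=t$ and $dx(F)\le U(F)$ for all bounded $F$. The *excess* of a set $S$ is $\max_F(d(S\cap F)-U(F))$. For bounded prefixes $F,G$ of different orders, put

$$\sigma(F,G):=U(F)+U(G)+d(J\setminus(F\cup G))-t.$$

**Lemma 5 (Feasibility and Rounding).** *(a) A system has a solution if $0\le t\le d(J)$, every $U(F)\ge\max\{0,t-d(J\setminus F)\}$, and every $\sigma(F,G)\ge0$.*

*(b) Let $x$ be a solution and $D'$ the largest weight in $J$. We can compute two sets of excess at most $D'$, with weights in $[t-D',t]$ and $[t,t+D']$. Both agree with the integral coordinates of $x$.*

For nearly equal weights, much more is true. Either many exchanges of items change the total a little, or the weight bounds behave like cardinality bounds.

**Lemma 6 (Dichotomy).** *Let $\Lambda\ge1$ be a constant integer. Consider a solvable system whose weights lie in a subinterval of $[\epsilon,1]$ of length at most $\gamma$. In polynomial time, we can classify it as* rich *or* poor *and do the following.*

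*(a) If it is rich, find sets of a common cardinality and of excess $O(\Lambda/\epsilon)$ whose weights meet every closed subinterval of $[t-\Lambda,t+\Lambda]$ of length $\gamma$.*

*(b) If it is poor and we are given a solution with $x(J)$ an integer, find two sets of excess $O(\Lambda/\epsilon)$ with weights in $[t-\gamma,t]$ and $[t,t+\gamma]$.*

*(c) If it is poor and has an integral solution, find with high probability a set of weight exactly $t$ and excess at most $2\epsilon$.*

**Candidate Lists.** A *context* for a box specifies detour sets from $\mathcal E$ at its corners. It also specifies four multiples of $\lambda$ in $[-2n,2n]$: the cumulative cost at the first corner, the total $T$, the internal weight $t$, and a load threshold. By (2), imposing the threshold on the box edges gives a system on the internal items. For every context, we list two kinds of candidates.

*Rounded candidates.* Try each partition of the large internal items into at most $1/\gamma+2$ classes given by weight intervals of length at most $\gamma$. Try each vector of integer class counts, and seek a solution $x$ with these counts by linear programming.

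Apply Lemma 6(a) or (b) with $\Lambda=1$ to each class, taking its prefix weights and total under $x$ as the system. Apply Lemma 5(b) to the grains. Switching from the lighter sets to the heavier ones, one at a time, gives two candidates with

$$\text{excess } O(\epsilon^{-2})\text{ and weights in }[t-\epsilon,t]\text{ and }[t,t+\epsilon].\tag{3}$$

*Exact candidates.* Try each weight interval of length $\gamma$ in $[\epsilon,1]$, and each selection from $\mathcal E$ of the internal items outside it. Apply Lemma 6(c) to the remaining system with $\Lambda=10s^2$. The constant $s$ is fixed in Appendix C.4.

> **Algorithm 1** Approximate Reduction
> 1. Project the demands and list the ladders of Lemma 4.
> 2. For each ladder, compute the candidate lists and apply Lemma 3.
> 3. Convert the best selection found into a routing of the original demands.

### 4.1 Approximation Guarantee

Rounded candidates need spare capacity, and creating it perturbs the cumulative cost. These perturbations must be corrected before they accumulate. If a box contains weights $a<a'\le1$, then one of $a$ and $a'-a$ is at most $1/2$, so corrections of that size are available. If nearly all its weights are alike, Lemma 6 provides either finer corrections or an exact candidate.

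**Lemma 7 (Structure).** *With high probability, the ladder of Lemma 4 has a covered selection of maximum load at most $L+1/2+O(\epsilon)$.*

There are polynomially many ladders, boxes, contexts and candidates. Combining Lemmas 3, 4 and 7 and rescaling $\epsilon$ gives our main result.

**Theorem 3 (Approximation).** *For every fixed $\epsilon>0$, a randomized polynomial-time algorithm finds, with high probability, a routing of load at most $\mathrm{OPT}+(1/2+\epsilon)D$.*

By Theorem 1, the constant $1/2$ cannot be lowered unless $\mathrm{NP}=\mathrm{RP}$.

**Limitations.** The exponent of the running time is a large function of $1/\epsilon$. Also, our guarantee is relative to $\mathrm{OPT}$. It does not determine the worst gap between $\mathrm{OPT}$ and $L^*$.

## 5 CONCLUSIONS

Cumulative-cost augmentation solves ring loading for bounded integer demands. Combined with a treatment of the stretches that need long memory, it also attains the optimal additive constant $1/2$. Randomness enters only through exact matching, so a deterministic algorithm for that subroutine would carry over. It remains to decide whether the exponents in Theorems 2 and 3 can be made independent of $D$ and $\epsilon$.

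## A Proofs for Section 2

### A.1 Proof of Theorem 1

We reduce from 3-Dimensional Matching on sets $X,Y,Z$ of equal size. We may assume that every element lies in a triple.

**The gadget.** Join each triple $(x,y,z)$ to $x$ and to $y$ by links of size $1$, and to $z$ by a link of size $2$. Give each triple the target $2$, each element of $X\cup Y$ the target $1$, and each $z$ the target $2(\deg z-1)$. The targets on the two sides have the same sum $\tau$.

Call a set of links *exact* if its sizes sum to the target at every vertex. At each triple, an exact set takes either both unit links or the link of size $2$. The triples of the first kind form a perfect matching, and every perfect matching gives an exact set.

A *block* has one item for each link $i$, of size $v_i$. Increasing $\alpha$ groups the links by triple, and decreasing $\beta$ groups them by element. Let $\mathcal F$ list the proper nonempty prefixes of these two orders that consist of whole groups. Let $\tau(F)$ be the sum of the targets of the groups in $F$, and let $\pi_i$ count the members of $\mathcal F$ containing $i$. Put

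$$\nu:=\sum_i v_i\pi_i,\qquad \Pi:=\sum_{F\in\mathcal F}\tau(F)\le\nu.$$

If $v(S)=\tau$ and $v(S\cap F)\le\tau(F)$ for all $F\in\mathcal F$, then

$$\sum_{i\in S}v_i\pi_i=\sum_{F\in\mathcal F}v(S\cap F)\le\Pi,\quad\text{with equality iff } S \text{ is exact.}\tag{4}$$

**The ladder.** Let $Q:=\lceil\nu/\epsilon\rceil$, $d_i:=v_i(Q+\pi_i)$ and $t:=Q\tau+\Pi$. Place $Q$ blocks consecutively in both rankings. For an edge $F$ made of $j$ whole blocks, put $u(F):=jt$. For an edge made of $j$ whole blocks and a copy of $F'\in\mathcal F$, put $u(F):=jt+Q\tau(F')+\nu$. On these edges, impose

$$2d(S\cap F)-d(S)\le2u(F)-Qt.\tag{5}$$

Using an exact set in every block satisfies (5).

Now suppose that no exact set exists, and that $S$ violates (5) by at most $\rho<Q-\nu$. Let $S_j$ be its part in block $j$. Put $c_j:=\sum_{k\le j}(d(S_k)-t)$ and $h_j:=2c_j-c_Q$. The two edges that separate the first $j$ blocks from the rest give $|h_j|\le\rho$. Hence $|d(S_j)-t|\le\rho$, which forces $v(S_j)=\tau$.

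The constraint for $F'$ in block $j$ reads $2(d(S_j\cap F')-Q\tau(F')-\nu)+h\le\rho$, where $h$ is $h_{j-1}$ or $-h_j$. Thus $d(S_j\cap F')<Q(\tau(F')+1)$, and so $v(S_j\cap F')\le\tau(F')$. By (4), $d(S_j)\le t-1$ for every $j$. Then $h_Q=c_Q\le-Q$, a contradiction.

**The ring.** Realize the ladder on a ring with distinct endpoints. Choose a polynomially bounded integer $\Gamma\ge d(I)$ such that all the numbers $w(F):=\Gamma-d(I\setminus F)-2u(F)+Qt$ are nonnegative.

Replace each constrained edge $F$ by two consecutive paths. Each path has a central edge and $w(F)$ nested unit demands around that edge. If all these demands take their short routes, the load on a central edge is $\Gamma$ plus the left side of (5) minus its right side. Every other edge has load at most $\Gamma$ or at most that of a central edge.

Suppose instead that $w$ unit demands take long routes, $w_e$ of them from the nest of central edge $e$. The load on $e$ changes by $w-2w_e$. This is nonnegative for at least one of the two central edges of each $F$.

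Therefore $\mathrm{OPT}\le\Gamma$ if a matching exists, and $\mathrm{OPT}\ge\Gamma+Q-\nu$ otherwise. Since $D\le2Q+\nu$, we have $Q-\n\!\nu>(1/2-\epsilon)D$. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 1

(a) Take an optimal $S$ minimizing $\sum_{i\in S}d_i(\beta_i-\alpha_i)$. At any cut, every positive detour precedes every negative detour in both orders. Exchanging two such sets of equal weight preserves $d(S)$, raises no prefix weight, and lowers the sum. So $S$ is reduced.

(b) Let $\Delta:=X^+-X^-$. Increasing $p$ raises $\Delta$ by an amount in $[0,D]$, and increasing $q$ lowers it by such an amount. Increase $p$ when $\Delta\le0$, and $q$ otherwise. Once one coordinate reaches $r$, finish with the other, during which $\Delta$ moves monotonically to $0$. The same argument applies to counts. ∎

### B.2 Proof of Lemma 2

Start at $0$. Add the next number of the first list when the position is at most $0$. Otherwise, subtract the next number of the second. The position stays in $(-D,D]$, which we divide into cells $(jD/W,(j+1)D/W]$. Each rule applies in only $W$ cells, so a cell repeats before we need more than $W$ numbers from either list. Take the numbers used between the two visits. ∎

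### B.3 Proof of Lemma 3

Consider states $(p,q,E,C,T)$ and $(p',q',E',C',T)$ at the corners of a box that agree on the items open at both. For each listed internal selection, join them if $C'-C$ is the selected weight of the newly passed items.

Each item is passed at the first corner, open at a corner, internal, or unreached at the second corner. An edge of the box contains all items of the first kind and none of the last, or the reverse. The selected weight of the first kind is $C$, and that of the last kind follows from $T$. Hence the transition determines all loads in the box.

Along a path from $(0,0,\emptyset,0,T)$ to $(r,r,\emptyset,T,T)$, each item is open at consecutive cuts or internal to exactly one box. These paths therefore describe exactly the covered selections. Compute a bottleneck path for every $T$. ∎

### B.4 Proof of Theorem 2

A demand with both ends on one arc uses both edges from (1) or neither. Guess the at most $3D/2$ such demands that use both. One guess yields a ladder with optimum $\mathrm{OPT}$.

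Take a reduced optimal selection. By Lemma 2 with $W=D$ and integrality, no cut has $D$ detours of each sign. So the second sweep of Lemma 1(b) always has fewer than $2D$ detours. Apply Lemma 3 with $\mathcal E$ the family of sets of that size. Single steps have no internal items, so the selection is covered. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 4

**Choosing the ladder.** Apply (1) to an optimal routing of the projected instance. Among the demands with both ends on one arc, let $Z$ be those that use both edges. Guess the large members of $Z$.

Partition the endpoints on each arc into $O(1/\epsilon)$ consecutive runs, each meeting grains of $Z$ of weight at most $\epsilon$. Guess the runs, and the number of grains of $Z$ joining each pair of runs (possibly equal). For each pair, route that many of its grains through both edges, and route its other grains through neither. A ring edge splits at most one run, so its load changes by at most $2\epsilon$. Let $S$ be a reduced optimal selection for the resulting ladder.

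**Simplifying the grains.** There is a sweep on which no grain is a detour. Indeed, if both possible steps from $(p,q)$ created one, then $(p+1,q+1)$ would have a grain detour of each sign. Once one coordinate equals $r$, the remaining steps create no detours.

Divide this sweep greedily into boxes, ending a box as soon as its selected and its unselected internal grains each weigh at least $\epsilon$. A step adds at most one internal item, so in every box one of the two kinds weighs at most $\epsilon$. In each box, keep the number of selected internal grains, but select those of largest $\alpha$. Call the result $S^\circ$. Each load changes by at most $2\epsilon$. So do $X^+$ and $X^-$ at any cut, since a quadrant splits at most two boxes.

The selected grains now lie on one side of a staircase with $O(1)$ turns per box. A rectangle splits at most four boxes. Every box inside it, except possibly the last, contributes weight at least $\epsilon$ of both kinds. This proves (a).

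For (b), the cut has a negative detour under $S$. If the positive grain detours of $S$ weighed at least $1$, some of them would cancel it exactly. So under $S^\circ$ they weigh less than $1+2\epsilon$. The other sign is symmetric. ∎

### C.2 Proof of Lemma 5

(a) Form a path out of a source, with an arc of capacity $U(F)$ for each bounded prefix of the first order, largest first. Form a path into a sink for the second order, largest last. Item $i$ is an arc of capacity $d_i$ between the paths, placed so that its flow traverses exactly the prefixes containing it.

A minimal cut uses at most one arc from each path, together with all items outside those prefixes. By hypothesis, every such cut has capacity at least $t$. Max-flow min-cut gives a solution.

(b) While one fractional item precedes another in both orders, shift weight from the former to the latter until one becomes integral. No prefix weight rises. The remaining fractional items appear in opposite orders.

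Round them in the first order, keeping the running error in $[-D',0]$. This is possible because the two choices lie on opposite sides of the current error and differ by at most $D'$. Every prefix and suffix then has error at most $D'$. Using $[0,D']$ instead gives the second set. ∎

### C.3 Proof of Lemma 6

We use two standard results. First, the incidence matrix of two chains of sets is totally unimodular. Second, consider a bipartite graph with constantly many integer edge weightings of polynomial magnitude. A perfect matching with prescribed total weights, if one exists, can be found in randomized polynomial time. This follows from Mulmuley et al. (1987) by encoding the weightings as digits of one.

**A reference solution.** Give each unbounded prefix the bound $d(F)$, and set $U(\emptyset)=0$ and $U(J)=t$. For all $x$,

$$dx(F)+dx(G)=dx(J)+dx(F\cap G)-dx(J\setminus(F\cup G)).\tag{6}$$

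Since a solution exists, $\sigma\ge0$. Raise numbers $M(F)$ from zero at equal rates, freezing $M(F)$ once $M(F)+M(G)=\sigma(F,G)$ for some $G$. Call this $G$ the *partner* of $F$. Then $M(G)\le M(F)$, and $M(\emptyset)=M(J)=0$.

The bounds $U-M$ satisfy Lemma 5(a), whose single-prefix conditions are the cases $G=\emptyset$ and $G=J$. Round a solution to a 0/1 vector $y$ by Lemma 5(b). By (6), for partners $F,G$, the vector $y$ is $0$ on $F\cap G$ and $1$ outside $F\cup G$. Let $O_{FG}$ be the union of these two sets. Whenever $y+z\in[0,1]^J$,

$$\sum_{i\in O_{FG}}|z_i|=z(F)+z(G)-z(J).\tag{7}$$

Also, (6) gives $dy(F)\ge U(F)-M(F)-2$. So if $y+z$ is a solution, then $dz(F)\le M(F)+2$. Using the partner, $dz(F)\ge dz(J)-dz(G)$. Hence

$$|dz(F)|\le M(F)+3.\tag{8}$$

Put $\kappa:=4/\epsilon$, $R:=40\kappa\Lambda$ and $m(F):=\lceil M(F)/\epsilon\rceil+6R/\epsilon$. Let $a$ be the least weight, and define

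$$\mathcal Z:=\{z:\ y+z\in[0,1]^J,\ |z(F)|\le m(F)\text{ for all }F\},\qquad \phi(z):=\sum_i(d_i-a)z_i.$$

The system is *rich* if $\max_{\mathcal Z}|\phi|\ge R$, and *poor* otherwise.

**Proof of (a).** Let $m':=\lceil m/\kappa\rceil$. By scaling and total unimodularity, we find an integral $z\in\mathcal Z$ with $|z(F)|\le m'(F)$ for all $F$ and $|\phi(z)|\ge40\Lambda$.

Pair the $j$th added item with the $j$th removed item in the first order, forming *swaps*. Unpaired items contribute at most $\gamma m'(J)<3\Lambda$ to $|\phi|$. So the swaps of one sign change the weight by at least $37\Lambda$ in total. Assume they increase it, as the other case is symmetric.

A prefix $F$ of the first order separates at most $m'(F)$ swaps. A swap separated by a prefix $F$ of the second order is separated by its partner $G$ or meets $O_{FG}$. By (7), every prefix therefore separates at most $4m'(F)\le M(F)+6R+5$ swaps.

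Starting from $y$, perform only the removals of some swaps, until the weight has fallen by between $\Lambda+1$ and $\Lambda+2$. This spends at most $3\Lambda/\epsilon$ swaps, whose increases total less than $\Lambda$. Perform the remaining swaps one by one until the weight reaches $t+\Lambda$. Each raises it by at most $\gamma$, and together they raise it by at most $6\Lambda$. Since $dy(F)\le U(F)-M(F)+1$, every set visited has excess at most $6R+9\Lambda+6$.

**The poor case.** Number the items $1,\dots,l$ in either order, with prefixes $F_0,\dots,F_l$. For $a_1,\dots,a_l$ in the weight interval, define

$$V(z):=\sum_i|d_i-a_i|\,|z_i|+\sum_{i<l}m(F_i)\,|a_{i+1}-a_i|.$$

Fix $z\in\mathcal Z$. By linear programming duality, the minimum of $V(z)$ over $(a_i)$ equals the maximum of $dw(J)$ subject to

$$|w_i|\le|z_i|,\qquad |w(F_i)|\le m(F_i),\qquad w(J)=0.$$

Restricting the $a_i$ to the weight interval loses nothing, because clamping them does not increase $V$.

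For such $w$ and a prefix $F$ of the other order, (7) gives $|w(F)|\le4m(F)$. Hence $(z\pm w)/5\in\mathcal Z$, and so $dw(J)=\phi(w)\le5R$.

The sign of $z_i$ is determined by $y$, so $V$ is affine in $z$. It is also convex in $(a_i)$. By the minimax theorem, one sequence $(a_i)$ satisfies $V\le5R$ on all of $\mathcal Z$, and linear programming finds it.

Put $\Psi_i(z):=dz(F_i)-a_iz(F_i)$, with $a_0:=a_1$. Then

$$\Psi_i-\Psi_{i-1}=(d_i-a_i)z_i-(a_i-a_{i-1})z(F_{i-1}),\qquad\text{so } |\Psi_i|\le5R\text{ on }\mathcal Z.\tag{9}$$

Let $y+z$ be a solution, and take the largest $\theta\le1$ with $\theta z\in\mathcal Z$. By (8) and (9), $\theta|z(F)|\le(M(F)+3+5R)/\epsilon\le m(F)-5$ for all $F$. Thus $\theta=1$, and

$$\text{every solution } y+z \text{ satisfies } |z(F)|\le m(F)-5 \text{ for all } F.\tag{10}$$

**Proof of (b).** By total unimodularity, we find sets $S^-,S^+$ with $d(S^-)\le t\le d(S^+)$ whose count on each prefix is $\lfloor x(F)\rfloor$ or $\lceil x(F)\rceil$. They have equal size. In each order, pair the $j$th item of $S^+\setminus S^-$ with the $j$th item of $S^-\setminus S^+$. A prefix separates at most one pair of its own order.

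The two pairings form alternating cycles. Traverse these cycles in turn, performing each pair of the first order as a swap. At all times, the swapped items form pairs of the second order, with at most two exceptions. So all prefix counts stay within $4$ of those of $x$. By (10) and (9), all prefix weights stay within $4+10R$ of those of $x$. Two consecutive sets bracket $t$ as required.

**Proof of (c).** Let $y+z^*$ be an integral solution. Round each $|d_i-a_i|$ up to a multiple $v_i$ of $\epsilon/l$. By (9), the $i$th increment of $\Psi$ on $\mathcal Z$ has magnitude at most

$$\omega_i(z):=v_i|z_i|+m(F_{i-1})|a_i-a_{i-1}|.$$

Since $\sum_i\omega_i(z^*)\le5R+\epsilon$, we can mark $O(R/\epsilon)$ indices, including $0$ and $l$, so that the $\omega_i(z^*)$ strictly between consecutive marks sum to at most $\epsilon$. In both orders, guess the marks and the values $z^*(F_i)$ and $dz^*(F_i)$ at them. Also guess the sums of $v_i|z_i^*|$ between them. These guesses impose constantly many linear equations on $z$.

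If $z\in\mathcal Z$ satisfies the equations, then $\Psi_i(z)$ is within $\epsilon$ of the known value $\psi_i$ of $\Psi$ at the last mark up to $i$. Require in addition

$$a_iz(F_i)+\psi_i-\epsilon\le U(F_i)-dy(F_i).$$

The vector $z^*$ meets all the requirements. Any integral $z$ meeting them gives weight $t$ and excess at most $2\epsilon$.

Apart from the equations, we have only a fixed cardinality and bounds on prefix counts. In each order, these bounds confine the $j$th selected item to an interval of positions, whose endpoints are nondecreasing in $j$.

Create two adjacent vertices $i',i''$ for each item. For each $j$, create a slot adjacent to the $i'$ in the $j$th interval of the first order, and a slot adjacent to the $i''$ in that of the second. Perfect matchings of this bipartite graph give exactly the admissible sets, with edge $i'i''$ used when $i$ is unselected. After scaling, the equations prescribe polynomially bounded integer weights. Exact matching completes the proof. ∎

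### C.4 Proof of Lemma 7

Let $h$ be a sufficiently large multiple of $\epsilon^{-2}$, and put

$$K:=12/\epsilon,\quad W_1:=2K/\epsilon,\quad Y:=2KW_1,\quad \mu:=2hY/\epsilon,\quad W_2:=8\mu K/\epsilon.$$

Let $s$ be a multiple of $6K$ that is sufficiently large relative to these constants.

We use balanced interval coloring (see Antoniadis et al., 2011): any finite family of intervals has a $k$-coloring in which a point lying in $u$ intervals lies in at least $\lfloor u/k\rfloor$ of each color.

Fix a sweep for $S^\circ$ with $|X^+-X^-|\le1$. Unless stated otherwise, detours refer to $S^\circ$.

**Step 1: Boxes.** A *stretch* is a maximal time interval with $X^+\ge s$ in which $X^+$ reaches $s^3$. Its box runs from the first to the last time in it with $X^+\ge s^2$. Distinct boxes share no edge, since between them $X^+$ must both fall and rise. The detours at the two corners of a box weigh at most $5s^2$ in total. Outside the boxes, $X^\pm\le s^3+1$.

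A detour at a time in a box is internal or is a detour at a corner. Hence the selected and the unselected internal items each weigh at least $s^3-6s^2$.

Call a box *homogeneous* if its internal items outside some subinterval of $[\epsilon,1]$ of length $\gamma$ weigh at most $1000/\epsilon^2$. Fix such an interval, and let $H$ be the internal items in it. The context of $S^\circ$ with threshold $L$, together with $S^\circ\setminus H$, defines a system on $H$.

Call the box *rigid* if it is homogeneous and this system is poor for $\Lambda=10s^2$. By Lemmas 4(a) and 6(c), a rigid box has an exact candidate with high probability. Substituting it leaves loads at most $L+4\epsilon$ in the box and changes no other load. Its internal items play no further role.

Call all other boxes *flexible*, and number them $1,\dots,f$.

**Step 2: Accounting.** To *flip* an item is to reverse its route. Let $z_i=\pm d_i$ be the resulting change in $d(S)$. The load on $F$ changes by $z_i$ if $i\in F$, and by $-z_i$ otherwise. The *error* of a set of flips is $\sum_i z_i$.

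For an edge $F$ outside box $j$, let $\chi_j(F)=1$ if $F$ is an $A$-edge after the box or a $B$-edge before it. Let $\chi_j(F)=-1$ otherwise. If item $i$ is internal to box $j$, or is a detour at some time in it, then

$$\text{flipping } i \text{ changes the load on } F \text{ by at most } \chi_j(F)z_i.\tag{11}$$

For internal items this is an equality. A positive detour has $z_i<0$ and lies in $F$ whenever $\chi_j(F)=1$. A negative detour has $z_i>0$ and avoids $F$ whenever $\chi_j(F)=-1$.

For a detour at the first corner, (11) extends to the edges of the box if we regard them as after it. For a detour at the last corner, we regard them as before it. We call the right side of (11) the *nominal* change.

**Step 3: Packets.** For each sign, color the time intervals of the large detours with $K$ colors, called *layers*. By Lemma 4(b), at each time in a stretch, each layer has at least $s/(2K)$ large detours of each sign.

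A detour in a stretch is *left-shared* if it is also a detour just before the stretch, and *right-shared* if it is one just after. Otherwise it is *private*, and is a detour in no other stretch. Only $O(s/\epsilon)$ large detours are shared. So at each corner of the box, each layer has at least $s$ private detours of each sign.

Fix a flexible box, a layer and a sign. If at least $s/(6K)$ left-shared detours of this layer and sign survive to the first corner, the $s/(6K)$ that last longest form a *group*. Define a group of right-shared detours at the last corner symmetrically.

Process all groups in any order. While fewer than $\mu$ items of a group have been used, take $W_2$ unused items from it. Take also $W_2$ unused private detours of the same layer and opposite sign at its corner. Lemma 2 yields a *packet* of these items with absolute error less than $1/W_2\le\epsilon$, which must therefore contain both signs. Mark its items as used, and assign it to this box.

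Each group creates at most $\mu$ packets, so unused items are always available. The absolute errors of a box's packets sum to at most $4\mu K/W_2=\epsilon/2$.

Let $j_1$ be the largest index such that the packets of boxes $j\ge j_1$ have total absolute error at least $5$, or $j_1=1$ if there is none. Some layer contributes at most $6/K$ to this total. Declare all packets of that layer *mandatory*, in every box. The others are *optional*.

Let $g(F)\ge0$ be the nominal minus the actual change on $F$ from flipping all mandatory packets. At a cut $(p,q)$ within a box, the nominal changes on $A_p$ and $B_q$ cancel. Thus

$$\text{each mandatory packet item that is a detour at }(p,q)\text{ adds at least }2\epsilon\text{ to }g(A_p)+g(B_q).\tag{12}$$

**Step 4: Reroutings.** Fix a flexible box. Take the unused private items of the chosen layer that are detours at some time in the box. Color each sign with $Y$ colors, obtaining $Y$ *sublayers*.

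At most $4\mu W_2$ private items of the layer were used. So whenever the layer has $s/(6K)$ private detours of one sign at a time in the box, every sublayer has weight at least $2h$ of them. This holds for both signs at both corners.

On a sublayer $J$, consider the system with total $d(S^\circ\cap J)$ and the following bound on $J\cap F$ for each box edge $F$:

$$U(F):=d(S^\circ\cap J\cap F)+\frac{g(F)}{2Y}-h.$$

Each box edge contains the positive detours of one corner and avoids the negative detours of the other. This gives the single-prefix conditions of Lemma 5(a). By (6),

$$\sigma(A_p,B_q)=d(\text{detours of }J\text{ at }(p,q))+\frac{g(A_p)+g(B_q)}{2Y}-2h.$$

Choose a cut $(p,q')$ of the sweep in the box. If $q'\ge q$, its positive detours are detours at $(p,q)$. Otherwise its negative ones are. Of those in the chosen layer, at least $s/(6K)$ are private, or at least that many are left-shared, or at least that many are right-shared.

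In the first case, the first term is at least $2h$. In the other cases, these detours include a whole group, and (12) makes the second term at least $2\epsilon\mu/(2Y)=2h$. So the system is solvable.

Lemma 5(b) gives two ways to reselect $J$, with errors in $[-1,0]$ and $[0,1]$. By (2), either changes the load on each box edge by at most $g(F)/Y-2h+3\le g(F)/Y-h$.

Split the sublayers into $K$ batches of $2W_1$. In each batch, take the lighter option for one half and the heavier option for the other. Lemma 2 picks a nonempty subfamily with absolute total error below $1/W_1$, which we call a *rerouting*. The absolute errors of the $K$ reroutings sum to at most $\epsilon/2$. Moreover,

$$\text{any nonempty set of reroutings changes each box load by at most } g(F)-h.\tag{13}$$

In each box, declare a rerouting of least absolute error mandatory and the rest optional. Define $j_2$ for reroutings as $j_1$ was defined for packets, and put $j_0:=\max(j_1,j_2)$.

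Packets and reroutings are our *moves*, and they use disjoint items. In boxes $j\ge j_0$, the mandatory moves have total absolute error at most $12/K=\epsilon$. If $j_0>1$, the optional moves of one sign in those boxes have total absolute error at least $2$.

**Step 5: Jumps.** Fix any choice of moves in a flexible box. We construct a *jump* of either desired sign, which changes only internal items and has absolute error in $[1/4,1/2+\epsilon]$. By symmetry, it suffices to treat the positive sign.

*Suppose the box is not homogeneous.* A *step* is a set of internal items of weight at most $2$ whose flip has absolute error in $[\gamma/2,1/2]$. We claim that there are $400/\epsilon^2$ disjoint steps.

Otherwise, remove a maximal family of steps. The remaining grains weigh less than $\gamma$. The remaining large items weigh more than $1/2$ each, and include both selected and unselected items. Every selected one is within $\gamma/2$ in weight of every unselected one. So their weights lie in an interval of length $\gamma$, and the box is homogeneous after all.

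Thus $2/(\epsilon\gamma)$ steps have the same sign. If it is negative, convert them as follows. Take unselected items outside the steps, of total weight in $[\epsilon,1+\epsilon]$. Append negative steps until the error is at most $1/2+\epsilon$. This uses at most $1/\gamma+1$ steps and leaves an error of at least $\epsilon$. Repeat $1/\epsilon$ times with fresh items.

In either case, we have disjoint sets with errors in $(0,1/2+\epsilon]$ that sum to at least $1/4$. Flip one of error at least $1/4$ if there is one. Otherwise, flip sets until the error reaches $1/4$. This jump changes each load by $O(\epsilon^{-2})$.

*Suppose the box is homogeneous, and hence rich.* Let $y$ be the current 0/1 selection on $H$. Its weight differs from $d(S^\circ\cap H)$ by at most $\epsilon+5s^2+1000/\epsilon^2\le6s^2$. Lemma 6(a) gives sets $R^\pm$ of equal size and excess $O(s^2/\epsilon)$, with weights within $\gamma$ of $d(S^\circ\cap H)\pm10s^2$.

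The two vectors $(1-s^{-2})y+s^{-2}\mathbf 1_{R^\pm}$ have the same coordinate sum. Their errors are at least $3$ and at most $-3$, respectively. Lower their coordinates by a total of less than $1$ each to make that sum an integer. Some convex combination of the results has error exactly $1/2$. This fractional selection is the jump.

**Step 6: Steering.** Let $c_j$ be the total error of the moves and jumps made in boxes $1,\dots,j$. We always make the mandatory moves. If $j_0=1$, we do nothing else, and $|c_j|\le\epsilon$ throughout.

Otherwise, in each box $j<j_0$, jump toward zero if the moves leave the cumulative error outside $[-1/4,1/4]$. This keeps $|c_j|\le1/4+\epsilon$.

From box $j_0$ on, assume by symmetry that the negative optional errors total at most $-2$. Disregard the mandatory errors there, whose absolute values total at most $\epsilon$. Make the negative optional moves, box by box, until the cumulative error is below $-1/4$. Jump upward in that box, landing in $[-2\epsilon,1/4+\epsilon]$. Continue with negative optional moves until the error is at most $0$, and then stop making them. The two descents need less than $2$ in total. In all cases,

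$$|c_j|\le1/4+2\epsilon\ \text{ for all } j,\qquad |c_f|\le3\epsilon.\tag{14}$$

**Step 7: Loads.** Consider an edge outside the flexible boxes and after exactly $j$ of them. By (11) and (14), its load is at most

$$L+4\epsilon+|2c_j-c_f|\le L+1/2+11\epsilon.$$

Now consider an edge of flexible box $j$, first omitting that box's own jump. The nominal changes from other boxes and from its own packets sum to at most $|c_{j-1}|+|c_f-c_j|+\epsilon\le2$. The mandatory packets save $g(F)$. By (13), the load is at most $L-h+2$. A jump in a box that is not homogeneous adds $O(\epsilon^{-2})$.

In a rich box, suppose we replaced the selection on $H$ outright by $R^\pm$. Compare this with $(S^\circ\setminus H)\cup R^\pm$, whose box loads are at most $L+O(s^2/\epsilon)$. The two selections differ on corner detours and on internal items outside $H$, of total weight $O(s^2)$.

They also differ on items passed at the first corner or unreached at the last. Each of these two sets matters only through its selected weight, which has changed by at most $1+5s^2$ by (14). So the outright replacement has box loads at most $L+O(s^2/\epsilon)$. Mixing with coefficient $s^{-2}$ and adjusting the count leaves load at most $L-h/2+O(1/\epsilon)$.

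Thus every edge of a flexible box has load at most $L-h/2+O(\epsilon^{-2})$.

Retain the corners of the boxes and the cuts of the sweep outside them. At these cuts, our changes have only removed large detours. By Lemma 4(a), the current detour sets lie in $\mathcal E$.

Each flexible box therefore has a context in which its current selection is a solution. This solution has integer class counts, provided that $H$ is taken as one class in a rich box. Replace it by one of the two candidates in (3). Choose greedily between them so that the additional cumulative error stays in $[-\epsilon,\epsilon]$.

Loads outside the flexible boxes rise by $O(\epsilon)$. Loads inside rise by $O(\epsilon^{-2})$, and remain at most $L$ by the choice of $h$. The resulting selection is covered and has maximum load at most $L+1/2+O(\epsilon)$. ∎
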